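\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\Box$}

\title{Recovering Latent Team Networks from Partially Observed Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what a truncated team network reveals about the latent network behind it. A link is recorded only if its outcome clears a threshold, so each link goes missing with its own unknown probability, and some workers disappear altogether. Suppose team sizes are bounded, and outcomes are independent, contain a Gaussian component of known minimal variance, and have uniformly sub-Gaussian lower tails. Then, among $n$ potential workers, the number of missing workers and the count of any fixed neighbourhood pattern can be estimated with error $O(n^{1-c})$, for some $c>0$. This holds on every latent network, with no model of team formation. Sharper results hold in the normal model of Xu (2025) with bounded types. When degrees are bounded, every nonzero statistic that sums a fixed function of unlabelled neighbourhoods of finite radius has minimax error $n^{1/2+(\log 3+o(1))/\log\log n}$. The number of missing workers can be estimated with error $n^{1/2+o(1)}$ if and only if the bound on degrees is $o(\log n)$.
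\end{abstract}

\section{Introduction}

Data on teamwork usually record successes. Bibliographic databases list the papers that were published, and patent files list the inventions that were worth filing. Xu (2025) formalizes this with a hypergraph whose nodes are workers and whose links are projects. A project with a negative outcome leaves no trace, and neither does a worker whose projects all fail. Under normal shocks, Xu estimates the production function despite this selection, and also provides a test of whether any links are missing.

That analysis removes the effect of the missing part of the network without measuring it. Yet many questions about teams concern the latent network itself. How many people tried and never published? How many projects does a typical worker attempt? Is the community fragmented, or does it only appear so because connecting projects failed? This paper shows that such questions can be answered from the truncated data, and determines how accurately.

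Three obstacles stand in the way. First, the probability of observing a link depends on the types of its members. In a sparse network these probabilities cannot be estimated consistently, so the usual inverse probability weights are unavailable. Second, team formation is unrestricted, so there is no model from which to impute links. Third, a feature such as being absent from the data depends on all of a worker's links at once. Their number is unknown and may be large.

The first result, Theorem \ref{thm:general}, overcomes these obstacles on every latent network with bounded team sizes. It assumes independent outcomes with a Gaussian component and sub-Gaussian lower tails. Subject to this, each link may have its own unknown distribution. With $n$ potential workers, the number of latent workers, the number with any given degree, and the count of any fixed neighbourhood pattern are estimable with error $O(n^{1-c})$. The corresponding shares of the population are therefore estimable at a polynomial rate.

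The second result, Theorem \ref{thm:sharp}, gives the optimal rate in Xu's normal model with bounded types. If each worker has at most $d=o(\log n)$ projects, the minimax error for the number of missing workers is
\begin{equation}\label{eq:rate}
n^{\frac12+\frac{\log 3+o(1)}{\log\{(\log n)/d\}}}.
\end{equation}
For fixed $d$, the same rate is optimal for every nonzero local statistic of finite radius that ignores worker identities. Examples are the numbers of links and of triangles. The constant $\log 3$ does not depend on the statistic, the production parameters or the range of types. All these features of the latent network can be learned at nearly the parametric rate, and none can be learned at exactly that rate.

The third result, Theorem \ref{thm:limits}, marks the limits in the same model. Once degrees of order $\log n$ are allowed, counting missing workers costs a polynomial factor over $\sqrt n$. This is so even if every link is observed with probability above $0.99$, in which case known probabilities would give error $O(\sqrt n)$. For the number of connected components of a network with $O(n)$ links, the minimax error is of order $n/\log n$.

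The estimators rest on one idea. A link's observation probability cannot be learned, but there are signed functions of its outcome that act as approximate inverse probability weights whatever that probability is. Accurate weights are too noisy to be multiplied over a large neighbourhood. I therefore embed them in an analytic family, estimate the statistic where the weights are small, and continue the result analytically to the point at which every latent link counts once.

\subsection{Literature Review}

This paper builds on the team production model of Bonhomme (2021) and its truncated version in Xu (2025). Bonhomme and Dano (2023) develop moment conditions for parameters and average effects given an observed network. Work on incomplete networks, including Chandrasekhar and Lewis (2011), Boucher and Houndetoungan (2023) and Sun and Zhang (2026), corrects or imputes links using the sampling design or a model of link formation. Xu, Zeng, Paisley and Zhao (2026) approach an unknown sampling rate through the tail index of a sparse graph. Here the latent graph is an arbitrary fixed object, and sampling rates differ across links.

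The paper also relates to the estimation of unseen species and graph parameters under a known sampling design. Goodman (1949) and Frank (1978) construct unbiased estimators. Efron and Thisted (1976), Orlitsky, Suresh and Wu (2016) and Polyanskiy and Wu (2019) study extrapolation when such estimators are unstable. Klusowski and Wu (2018, 2020) obtain minimax results for motifs and components, and identify long cycles as an obstacle to counting components. With heterogeneous and unknown detection probabilities, capture counts alone do not identify a population's size (Link, 2003). The outcomes attached to the links supply the additional information used here.

For independent units, truncated mixtures have been used to correct non-response and publication bias (Greenshtein and Itskov, 2014; Andrews and Kasy, 2019; Barto\v{s} and Schimmack, 2022). The closest precedent for the polynomial weights below is Tai and Aragam (2023), who use Hermite expansions to learn finite normal mixtures from censored data. The proofs also borrow from analytic extrapolation (Demanet and Townsend, 2019), complex percolation parameters (Kesten, 1981), Taylor interpolation (Barvinok, 2016), moment estimators of a mixture's variance (Lindsay, 1989; Wu and Yang, 2020) and moment-matching priors (Cai and Low, 2011). To my knowledge, the recovery of an unrestricted latent network under unknown link-specific selection is new, as is the rate \eqref{eq:rate}.

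Section \ref{sec:model} presents the model, the estimators, their rates and three extensions. Section \ref{sec:conclusion} concludes. All proofs are in Appendix A.

\section{The Model}\label{sec:model}

\subsection{General Network Structure}

There are $n\ge2$ potential workers, of whom an unknown subset is active. The latent hypergraph $\cG^*$ has a finite link set $\cE^*$ of size $m$. Link $\ell$ is a project carried out by a team of $s_\ell\in\{1,\dots,s\}$ workers, where $s\ge2$ is fixed. A team may have several projects. A worker is active if she belongs to some latent link, and her degree is the number of such links. I identify a hypergraph with its set of links.

Each link has a latent outcome $Y_\ell^*$. The data consist of the teams and outcomes $Y_\ell=Y_\ell^*$ of the links in
\[
\cE=\{\ell\in\cE^*:Y_\ell^*\ge0\}.
\]
Nothing is recorded about the other links, including how many there are.

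Two workers are adjacent if they share a link. Fix a radius $r\in\{1,2,\dots,\infty\}$. For a hypergraph $G$, let $I_r(i,G)$ be the set of workers reachable from $i$ in at most $r-1$ steps, including $i$. The \emph{neighbourhood} $B_r(i,G)$ is the set of links of $G$ with a member in $I_r(i,G)$. Thus $B_1$ lists a worker's own projects, and $B_\infty$ is her connected component. A \emph{local statistic} is a sum
\begin{equation}\label{eq:local}
T(G)=\sum_{i=1}^n f\big(i,B_r(i,G)\big),\qquad |f|\le1,\qquad f(i,\emptyset)=0,
\end{equation}
where $f(i,H)$ is a known function of $i$ and of the teams in $H$, counted with multiplicity. The statistic is \emph{anonymous} if $f$ is unchanged by relabelling workers. It has \emph{order $k$} if, for each $i$, $f(i,H)$ takes the same value for all $H$ with more than $k$ links.

The number of active workers, denoted $T_{\rm nodes}$, has radius one and order zero. Estimating $T_{\rm nodes}(\cG^*)$ is the same as estimating the number of missing workers. The number of workers with degree $k\ge1$ has order $k$. So does the number whose neighbourhood matches a given pattern with $k$ links. The sum of local clustering coefficients has radius two. The number of components, $T_{\rm comp}$, has $r=\infty$, with $f$ equal to the reciprocal of the number of workers in the component. When degrees are bounded, link and triangle counts are constant multiples of local statistics.

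\subsection{Team Production Model}

Worker $i$ has type $\alpha_i$. In the model of Bonhomme (2021) and Xu (2025),
\begin{equation}\label{eq:model}
Y_\ell^*=a_\ell+\sigma U_\ell,\qquad a_\ell=\lambda_{s_\ell}\sum_{i\in\ell}\alpha_i,\qquad\lambda_1=1.
\end{equation}
The graph and the types are treated as fixed parameters, so workers may sort into teams in any way. The general result needs much less than \eqref{eq:model}.

\begin{assumption}[Gaussian component]\label{as:general}
The outcomes are independent across links. There are known constants $\sigma_0,\kappa>0$ such that, for every $\ell$,
\[
Y_\ell^*=X_\ell+\sigma_0Z_\ell,\qquad \PP(X_\ell<-x)\le2e^{-x^2/\kappa^2}\quad\text{for }x\ge0,
\]
where $Z_\ell$ is standard normal and independent of $X_\ell$.
\end{assumption}

The distribution of $X_\ell$ is unknown and may differ across links. This allows nonlinear production, heteroscedasticity, skewness and heavy upper tails. Neither restriction on the distribution can simply be dropped. Without the Gaussian component, one could add links whose outcome is always $-1$. Without the tail bound, one could add links whose means tend to $-\infty$. In both cases the latent network changes and the data do not, exactly or in the limit.

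The optimal rates are derived under the following special case.

\begin{assumption}[Normal shocks and bounded types]\label{as:normal}
Model \eqref{eq:model} holds with independent standard normal $U_\ell$. Types lie in a fixed interval $[\underline\alpha,\bar\alpha]$ with $\bar\alpha>\max(\underline\alpha,0)$. Each of $\sigma,\lambda_2,\dots,\lambda_s$ lies in a known compact subinterval of $(0,\infty)$, which may be a single point.
\end{assumption}

Write $[\underline\sigma,\bar\sigma]$ for the range of $\sigma$, and $\bar a$ for the implied bound on $|a_\ell|$. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\|\cdot\|_2$ is the root mean square. The letters $c$ and $C$ denote positive constants that may change between lines and do not depend on $n$ or $\cG^*$.

\subsection{Known Observation Probabilities}

It helps to begin with the infeasible case in which each $\pi_\ell=\PP(Y_\ell^*\ge0)$ is known. For a complex vector $t=(t_\ell)_{\ell\in\cE^*}$, define the multilinear extension
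\begin{equation}\label{eq:multi}
T[t]=\sum_{S\subseteq\cE^*}T(S)\prod_{\ell\in S}t_\ell\prod_{\ell\in\cE^*\setminus S}(1-t_\ell).
\end{equation}
It has three useful properties. First, $T[1,\dots,1]=T(\cG^*)$. Second, $\EE\,T[W]=T[\EE W]$ when the weights $W_\ell$ are independent. Third, a link with weight zero drops out of \eqref{eq:multi}. Hence $T[W]$ can be computed from the data whenever missing links receive zero weight.

The choice $W_\ell=\one\{Y_\ell^*\ge0\}/\pi_\ell$ gives the classical unbiased estimator. The next lemma controls such expressions without any bound on degrees.

\begin{lemma}\label{lem:stable}
Let $T$ have order $k$, and let $\theta\in(0,1)$. If the $W_\ell$ are independent complex random variables with $\|1-W_\ell\|_2\le\theta$, then
\[
|\EE\,T[W]|\le C^{k+1}n,\qquad \|T[W]-\EE\,T[W]\|_2\le C^{k+1}\sqrt n,
\]
where $C$ depends only on $\theta$ and $s$.
\end{lemma}

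For the classical weights, $\|1-W_\ell\|_2^2=(1-\pi_\ell)/\pi_\ell$. So if the probabilities are known and uniformly above one half, any statistic of fixed order is estimable with error $O(\sqrt n)$.

\subsection{Unknown Observation Probabilities}

Let $L_0,\dots,L_N$ be the Lagrange polynomials for the nodes $0,1/N,\dots,1$. Put $R_N=\sigma_0\sqrt N/40$ and
\begin{equation}\label{eq:u}
u_N(x,y)=\sum_{j=0}^NL_j(x)\one\{y\ge jR_N/N\},\qquad u_N(y)=u_N(-1,y).
\end{equation}
These functions vanish for $y<0$. In expectation, they extrapolate a link's survival function to the region below the threshold.

\begin{lemma}\label{lem:weights}
Under Assumption \ref{as:general}, for $N\ge1$ and $x\in[-1,1]$,
\[
|u_N(x,y)|\le11^N,\qquad |\EE\,u_N(x,Y_\ell^*)-\PP(Y_\ell^*\ge R_Nx)|\le2^{1-N}.
\]
Consequently $|\EE\,u_N(Y_\ell^*)-1|\le Ce^{-cN}$, where $c$ and $C$ depend only on $(\sigma_0,\kappa)$.
\end{lemma}

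This already suffices for counting links, since $\sum_{\ell\in\cE}u_N(Y_\ell)$ estimates $m$ with error at most $Cme^{-cN}+11^N\sqrt m$. It does not suffice for counting workers, because the variance of a product of such weights can grow exponentially with the degree. Consider instead the family
\begin{equation}\label{eq:w}
w_z(y)=z(1-z)\sum_{j\ge0}z^ju_{N_0+j}(y),
\end{equation}
where $N_0$ is a constant. For small positive $z$, these weights satisfy the condition of Lemma \ref{lem:stable}. The series need not converge near $z=1$. Its expectation, however, continues analytically to that point, where it equals one for every link.

The proof of the next theorem specifies $N_0$, a conformal map $\psi$ of the unit disc with $\psi(0)$ small and positive, and a number $\rho\in(0,1)$ with $\psi(\rho)=1$. All three depend only on $(\sigma_0,\kappa)$. Expand
\[
T\big[(w_{\psi(\zeta)}(Y_\ell^*))_\ell\big]=\sum_{j\ge0}\hat F_j\zeta^j
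\]
around zero, and define
\begin{equation}\label{eq:est1}
\hat T=\operatorname{Re}\sum_{j=0}^J\hat F_j\rho^j.
\end{equation}
Missing links have weight zero, so $\hat T$ depends only on the data.

\begin{theorem}\label{thm:general}
Suppose Assumption \ref{as:general} holds. There are constants $c_0,c,C>0$, depending only on $(\sigma_0,\kappa,s)$, with the following property. For every latent network and every local statistic of order $k$, the estimator \eqref{eq:est1} with $J=\lfloor c_0\log n\rfloor$ satisfies
\[
\|\hat T-T(\cG^*)\|_2\le C^{k+1}n^{1-c}.
\]
\end{theorem}

The exponent does not depend on the order or the radius. The order may therefore grow with $\log n$, which extends the result to statistics with no finite order.

\begin{corollary}\label{cor:all}
Under Assumption \ref{as:general}, every local statistic has an estimator with root mean squared error at most
\[
Cn^{1-c}+\#\{i:|B_r(i,\cG^*)|>c\log n\}.
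\]
The number of components has an estimator with root mean squared error at most $C(n+m)/\log n$.
\end{corollary}

Thus $T(\cG^*)/n$ is consistently estimable whenever all but a vanishing share of workers have at most $c\log n$ links in their neighbourhood.

\subsection{Optimal Rates}

Under normal shocks the weights can be improved. Let $p_0,p_1,\dots$ be the orthonormal polynomials for $\phi$ on the observed half-line, and let $c_j$ be their integrals over the whole line:
\[
\int_0^\infty p_jp_k\,\phi=\one\{j=k\},\qquad c_j=\int_{-\infty}^\infty p_j\,\phi.
\]
Leading coefficients are taken positive. For every polynomial $Q$ of degree at most $N$, integrating $Q\sum_{j\le N}c_jp_j$ against $\phi$ over $[0,\infty)$ gives $\int_\RR Q\phi$. The size of $c_j$ therefore measures the cost of undoing truncation.

\begin{lemma}\label{lem:three}
As $j\to\infty$, $|c_j|^{1/j}\to3$. Moreover, $|p_j(y)|\le C^{j+1}e^{y^2/16}$ for all $j$ and all real $y$.
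\end{lemma}

These weights require the scale $\sigma$, but logarithmic accuracy is enough. It can be obtained without using the production function, by iterating the truncated normal recursion in Lemma 2 of Xu (2025). Let $L=\log n$, and let $K$ be the largest even integer not exceeding $L/(\log L)^2$. Define the polynomial
\[
P_v(y)=\Big(y-v\frac{d}{dy}\Big)^Ky^K.
\]
Take the smallest $v\in[\underline\sigma^2,\bar\sigma^2]$ for which
\begin{equation}\label{eq:sigma}
\sum_{\ell\in\cE}P_v(Y_\ell)\le(\log K)^K\sum_{\ell\in\cE}Y_\ell^K,
\end{equation}
or $\bar\sigma^2$ if there is none. Round it up to a multiple of $1/L$, and call the result $\hat v$.

\begin{lemma}\label{lem:sigma}
Suppose Assumption \ref{as:normal} holds and $m\ge\sqrt n$. With probability $1-o(1/n)$, uniformly over networks and parameters,
\[
|\hat v-\sigma^2|\le C(\log L)^4/L\qquad\text{and}\qquad|\cE|\ge cm.
\]
\end{lemma}

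Now substitute into \eqref{eq:multi} the formal power series
\begin{equation}\label{eq:est2}
t_\ell(z)=\one\{Y_\ell^*\ge0\}\sum_{j\ge0}z^jc_jp_j(Y_\ell^*/\sqrt v).
\end{equation}
Let $\hat T_{N,v}$ be the sum of the coefficients of $z^0,\dots,z^N$ in $T[t(z)]$. The estimator is $\hat T_{N,\hat v}$, clipped at $\pm\min(n,L|\cE|)$. The series is cut after the links are multiplied together. As a result, the factor $3^N$ is paid once per neighbourhood, where separate cuts would pay it once per link.

Define the minimax error
\[
\cR_n(T,d)=\inf_{\tilde T}\ \sup\ \|\tilde T-T(\cG^*)\|_2.
\]
The infimum is over all estimators. The supremum is over all parameters allowed by Assumption \ref{as:normal} and all latent networks with $|B_r(i,\cG^*)|\le d$ for every $i$. For $T_{\rm nodes}$, the constraint is simply that degrees are at most $d$.

\begin{theorem}\label{thm:sharp}
Suppose Assumption \ref{as:normal} holds.
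\begin{enumerate}
\item[(i)] If $1\le d=o(\log n)$, then uniformly over local statistics $T$,
\[
\cR_n(T,d)\le n^{\frac12+\frac{\log3+o(1)}{\log\{(\log n)/d\}}}.
\]
This remains true if the means $a_\ell\in[-\bar a,\bar a]$ are otherwise unrestricted.
\item[(ii)] For every such sequence $d$, equality holds for $T=T_{\rm nodes}$.
\item[(iii)] Fix $d$ and an anonymous local statistic $T$ that is nonzero on some network satisfying the constraint. Then
\[
\cR_n(T,d)=n^{\frac12+\frac{\log3+o(1)}{\log\log n}}.
\]
For finite $r$, the same holds when $d$ bounds degrees in place of neighbourhood sizes.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:limits}
Suppose Assumption \ref{as:normal} holds.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and all $d\in[\varepsilon\log n,\infty]$,
\[
n^{1/2+c}\le\cR_n(T_{\rm nodes},d)\le n^{1-c}.
\]
\item[(ii)] Fix $C_0\ge1$. Over latent networks with at most $C_0n$ links, the minimax root mean squared error for $T_{\rm comp}$ is of exact order $n/\log n$.
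\end{enumerate}
\end{theorem}

\begin{remark}[The cost of unknown types]
All the lower bounds hold when $\sigma$ and the scaling factors are known. They also hold when the type interval is short and lies so far above zero that every $\pi_\ell$ exceeds $0.99$. In that case, knowing the types would allow $T_{\rm nodes}$ to be estimated with error $O(\sqrt n)$ at any degree, by Lemma \ref{lem:stable}. Without that knowledge, $\cR_n(T_{\rm nodes},d)=n^{1/2+o(1)}$ if and only if $d=o(\log n)$.
\end{remark}

\subsection{Extensions}

\subsubsection{Heterogeneous Thresholds}

Suppose every link with $Y_\ell^*\ge\bar y$ is recorded, for a known $\bar y$, while any rule may apply below $\bar y$. This includes unknown worker-specific or team-specific thresholds bounded by $\bar y$. Discard the recorded links below $\bar y$ and subtract $\bar y$ from the remaining outcomes. This restores the setting above, with larger values of $\kappa$ and $\bar a$. Theorem \ref{thm:general}, Corollary \ref{cor:all} and Theorem \ref{thm:sharp}(i) therefore continue to hold.

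\subsubsection{Regressions on Network Statistics}

Suppose a bounded variable $q_i$ is known for all $n$ workers, and Assumption \ref{as:general} holds conditionally on these variables. Let $x_i=f(i,B_r(i,\cG^*))$ be a latent characteristic of fixed order. Then $\sum x_i$, $\sum x_i^2$ and $\sum q_ix_i$ are multiples of local statistics of that order. If the sample variance of $x_i$ is bounded away from zero, Theorem \ref{thm:general} recovers the infeasible least squares slope of $q_i$ on $x_i$ up to $O_p(n^{-c})$.

\subsubsection{The Scaling Factor}

The same weights estimate the collaboration premium when shock distributions differ across links. Following Xu (2025), a triplet consists of a joint project $\ell_{ij}$ and solo projects $\ell_i$ and $\ell_j$ of its two members. Put
\[
g_N(y)=\max(y,0)+R_N\int_{-1}^0\{u_N(x,y)-u_N(y)\}\,dx.
\]
With sums over all observed triplets, define
\[
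\hat\lambda_2=\frac{\sum u_N(Y_{\ell_i})u_N(Y_{\ell_j})g_N(Y_{\ell_{ij}})}
{\sum\{g_N(Y_{\ell_i})u_N(Y_{\ell_j})+u_N(Y_{\ell_i})g_N(Y_{\ell_j})\}u_N(Y_{\ell_{ij}})}.
\]

\begin{proposition}\label{prop:lambda}
Suppose Assumption \ref{as:general} holds and $\EE Y_\ell^*=a_\ell$, with $a_\ell$ as in \eqref{eq:model}. Suppose also that degrees and second moments are uniformly bounded, and that the sum of $\alpha_i+\alpha_j$ over latent triplets is at least a constant times $n$ in absolute value. If $N=\lceil c_0\log n\rceil$ with $c_0>0$ small enough, then $\hat\lambda_2-\lambda_2=O_p(n^{-c})$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

This paper shows that the outcomes on observed links carry information about the links and workers that were never observed. With bounded team sizes, independent outcomes, a Gaussian component and a lower-tail bound, fixed local patterns of an arbitrary latent network can be counted at a polynomial rate. Under normal shocks and bounded types, the optimal rate is nearly parametric when neighbourhoods have $o(\log n)$ links. For the number of missing workers, that boundary is sharp.

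Two limitations remain. The exact exponent in Theorem \ref{thm:limits}(i) is not determined. In addition, the results are about rates: the constants in Theorem \ref{thm:general} are not optimized, the remainder in \eqref{eq:rate} may vanish slowly, and no simulation or empirical evidence is offered. Designing weights that perform well at realistic sample sizes is a natural next step.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I. and M. Kasy (2019). Identification of and correction for publication bias. \emph{American Economic Review} 109, 2766--94.

Barto\v{s}, F. and U. Schimmack (2022). Z-curve 2.0: estimating replication rates and discovery rates. \emph{Meta-Psychology} 6.

Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

Bonhomme, S. (2021). Teams: heterogeneity, sorting, and complementarity. arXiv:2102.01802.

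Bonhomme, S. and K. Dano (2023). Functional differencing in networks. arXiv:2307.11484.

Boucher, V. and A. Houndetoungan (2023). Estimating peer effects using partial network data. Working paper.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--41.

Chandrasekhar, A. and R. Lewis (2011). Econometrics of sampled networks. Working paper.

Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics} 19, 297--331.

Efron, B. and R. Thisted (1976). Estimating the number of unseen species: how many words did Shakespeare know? \emph{Biometrika} 63, 435--47.

Elaydi, S. (2005). \emph{An Introduction to Difference Equations} (3rd ed.). Springer.

Frank, O. (1978). Estimation of the number of connected components in a graph by using a sampled subgraph. \emph{Scandinavian Journal of Statistics} 5, 177--88.

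Freud, G. (1976). On the coefficients in the recursion formulae of orthogonal polynomials. \emph{Proceedings of the Royal Irish Academy, Section A} 76, 1--6.

Goodman, L. A. (1949). On the estimation of the number of classes in a population. \emph{Annals of Mathematical Statistics} 20, 572--79.

Greenshtein, E. and T. Itskov (2014). Deconvolution, convex optimization, non-parametric empirical Bayes and treatment of non-response. arXiv:1406.5840.

Kesten, H. (1981). Analyticity properties and power law estimates of functions in percolation theory. \emph{Journal of Statistical Physics} 25, 717--56.

Klusowski, J. M. and Y. Wu (2018). Counting motifs with graph sampling. \emph{Proceedings of the 31st Conference on Learning Theory}.

Klusowski, J. M. and Y. Wu (2020). Estimating the number of connected components in a graph via subgraph sampling. \emph{Bernoulli} 26, 1635--64.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Annals of Statistics} 17, 722--40.

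Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59, 1123--30.

Orlitsky, A., A. T. Suresh and Y. Wu (2016). Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences} 113, 13283--88.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sun, G. and W. Zhang (2026). Flexible imputation of incomplete network data. arXiv:2604.03171.

Tai, W. M. and B. Aragam (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

Xu, J., D. Zeng, J. Paisley and Q. Zhao (2026). Partially observed sparse graphs: the unknown sampling rate is a tail index. arXiv:2609.26199.

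Xu, Y. (2025). Team networks with partially observed links. arXiv:2505.08405.
\par}

\section*{Appendix A: Proofs of Results}

\pf{Lemma \ref{lem:stable}}
Call $(i,H)$ \emph{admissible} if $H\subseteq\cE^*$, $|H|\le k$ and $B_r(i,H)=H$. For such a pair, write $I=I_r(i,H)$. Let $\partial=\partial(i,H)$ be the set of latent links outside $H$ that have a member in $I$.

Breadth-first search from $i$ finds $B_r(i,S)$ by inspecting only the links of workers in $I_r(i,S)$. Hence, for $S\subseteq\cE^*$ and $|H|\le k$, the equality $B_r(i,S)=H$ holds exactly when $(i,H)$ is admissible, $H\subseteq S$ and $S\cap\partial=\emptyset$. Let $f_\infty(i)$ be the value of $f(i,\cdot)$ on neighbourhoods with more than $k$ links. Taking multilinear extensions gives
\[
T[W]=\sum_if_\infty(i)+\sum_{(i,H)}V_{i,H},\qquad
V_{i,H}=\{f(i,H)-f_\infty(i)\}\prod_{\ell\in H}W_\ell\prod_{\ell\in\partial}(1-W_\ell),
\]
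where the second sum is over admissible pairs. By independence and $\|W_\ell\|_2\le2$, we have $\|V_{i,H}\|_2\le2^{k+1}\theta^{|\partial|}$.

I claim that, for every worker $j$ and every $\vartheta\in(0,1)$,
\begin{equation}\label{eq:count}
\sum_{(i,H):\,j\in I}\vartheta^{|\partial|}\le(sk+1)\,2^{sk}(1-\vartheta)^{-k}.
\end{equation}
Keep each latent link independently with probability $1-\vartheta$. Colour $j$ red, and colour each other worker red independently with probability $1/2$. Let $I'$ be the set reachable from $j$ by steps between red workers who share a kept link. Let $H'$ be the set of kept links meeting $I'$.

Take an admissible pair with $j\in I$. Any two workers in $I$ are joined by a path of links in $H$ that passes only through workers in $I$, since each has a shortest path to $i$. So $(I',H')=(I,H)$ whenever $H$ is kept, $\partial$ is dropped, $I$ is red, and the other members of links in $H$ are not red. This has probability at least $(1-\vartheta)^k\vartheta^{|\partial|}2^{-sk}$. The events are disjoint for distinct $(I,H)$, and each $(I,H)$ arises from at most $|I|\le sk+1$ roots $i$. This proves \eqref{eq:count}.

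Summing \eqref{eq:count} over $j$, with $\vartheta=\theta$, bounds the mean. For the variance, $V_{i,H}$ is independent of $V_{\tilde\imath,\tilde H}$ unless $I_r(\tilde\imath,\tilde H)$ contains a member of some link in $H\cup\partial$. There are at most $s(k+|\partial|)$ such members. The Cauchy--Schwarz inequality and \eqref{eq:count} give
\[
\|T[W]-\EE\,T[W]\|_2^2\le C^{k+1}\sum_{(i,H)}s(k+|\partial|)\,\theta^{|\partial|}.
\]
Finally, use $|\partial|\theta^{|\partial|}\le C\theta^{|\partial|/2}$ and apply \eqref{eq:count} with $\vartheta=\sqrt\theta$. \epf

\pf{Lemma \ref{lem:weights}}
For $x\in[-1,1]$,
\begin{equation}\label{eq:lagrange}
\sum_{j=0}^N|L_j(x)|\le\sum_{j=0}^N\frac{(2N)^N}{j!(N-j)!}=\frac{(4N)^N}{N!}\le(4e)^N\le11^N.
\end{equation}
This gives the first bound. Next let
\[
F(x)=\PP(Y_\ell^*\ge R_Nx)=\EE\int_0^\infty\phi\big(t+x\sqrt N/40-X_\ell/\sigma_0\big)\,dt.
\]
For complex $z$, $|\phi(z)|=\phi(\operatorname{Re}z)e^{(\operatorname{Im}z)^2/2}$. So the last expression defines an entire function of $x$, bounded by $e^{N/2}$ on $|x|=40$. By Cauchy's estimates, $F$ differs from its Taylor polynomial of degree $N$ by at most $e^{N/2}40^{-N}$ on $[-1,1]$.

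Now $\EE\,u_N(x,Y_\ell^*)=\sum_jL_j(x)F(j/N)$, and interpolation reproduces that polynomial. The error is therefore at most $(1+11^N)e^{N/2}40^{-N}\le2^{1-N}$. The last claim follows from
\[
1-F(-1)\le\PP(X_\ell<-R_N/2)+\PP(\sigma_0Z_\ell<-R_N/2)\le3e^{-cN}.\tag*{$\Box$}
\]

\pf{Theorem \ref{thm:general}}
\emph{Step 1: the mean weight.} Put $\epsilon_{\ell,N}=\EE\,u_N(Y_\ell^*)-1$. By Lemma \ref{lem:weights}, there is $R\in(1,1.1]$ such that $|\epsilon_{\ell,N}|\le CR^{-2N}$. Define
\[
e_\ell(z)=(1-z)\sum_{j\ge0}z^j\epsilon_{\ell,N_0+j},\qquad\mu_\ell(z)=z\{1+e_\ell(z)\}.
\]
These functions are analytic on $|z|<R^2$, and $\mu_\ell(1)=1$. Fix $N_0\ge1$ so large that the bound on $\epsilon_{\ell,N}$ implies $|e_\ell(z)|\le1/8$ on $|z|\le R$. Let $A=3\cdot11^{N_0}$. For $|z|\le1/22$, the series \eqref{eq:w} converges uniformly, $|w_z|\le A|z|$, and $\EE\,w_z(Y_\ell^*)=\mu_\ell(z)$.

\emph{Step 2: the domain.} Set $z_0=1/(4A^2)$, $\theta^2=1-z_0/14$ and
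\[
\Omega=\{z:z_0/2<|z|<R,\ |\arg z|<1/2\}.
\]
On $\Omega$ we have $7|z|/8\le|\mu_\ell|\le1.24$ and $|\arg\mu_\ell|\le1/2+\arcsin(1/8)$. Thus $\operatorname{Re}\mu_\ell\ge|\mu_\ell|/\sqrt2\ge|z|/2$, and
\begin{equation}\label{eq:dom1}
|1-\mu_\ell(z)|^2\le1-(\sqrt2-1.24)|\mu_\ell(z)|\le1-|z|/7\le\theta^2.
\end{equation}
If also $|z|\le2z_0$, then
\begin{equation}\label{eq:dom2}
\|1-w_z(Y_\ell^*)\|_2^2\le1-|z|+A^2|z|^2\le1-|z|/2\le\theta^2.
\end{equation}
The set $\Omega$ is simply connected and contains $z_0$ and $1$. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=z_0$ and $\rho=\psi^{-1}(1)\in(0,1)$. Choose $\rho_0\in(0,1)$ so that $|\psi(\zeta)|\le2z_0$ for $|\zeta|\le\rho_0$.

\emph{Step 3: bias and variance.} The function $F(\zeta)=T[(\mu_\ell(\psi(\zeta)))_\ell]$ is analytic on the unit disc, and $F(\rho)=T(\cG^*)$. By \eqref{eq:dom1} and Lemma \ref{lem:stable} with nonrandom weights, $|F|\le C^{k+1}n$. Its Taylor coefficients $F_j$ obey the same bound.

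On $|\zeta|=\rho_0$, the random function $\sum_j\hat F_j\zeta^j$ has mean $F(\zeta)$. By \eqref{eq:dom2} and Lemma \ref{lem:stable}, its standard deviation is at most $C^{k+1}\sqrt n$. Cauchy's formula and Minkowski's inequality give $\|\hat F_j-F_j\|_2\le C^{k+1}\rho_0^{-j}\sqrt n$. Therefore
\[
\|\hat T-T(\cG^*)\|_2\le\frac{C^{k+1}}{1-\rho}\big(\rho_0^{-J}\sqrt n+\rho^{J+1}n\big).
\]
Take $c_0=1/\{4\log(1/\rho_0)\}$. \epf

\pf{Corollary \ref{cor:all}}
Replace $f(i,H)$ by $f(i,H)\one\{|H|\le k\}$, with $k=\lfloor c'\log n\rfloor$. For small $c'$, Theorem \ref{thm:general} estimates the new statistic with error $Cn^{1-c/2}$. The replacement changes $T(\cG^*)$ by at most the number of neighbourhoods with more than $k$ links. For $T_{\rm comp}$, it removes the components with more than $k$ links, of which there are at most $m/(k+1)$. \epf

\pf{Lemma \ref{lem:three}}
Write the three-term recurrence as $yp_j=\beta_{j+1}p_{j+1}+\gamma_jp_j+\beta_jp_{j-1}$. Freud (1976) proves that, for the weight $|x|^be^{-x^4}$ on $\RR$ with $b>-1$, the $k$th recurrence coefficient of the orthonormal polynomials is asymptotic to $(k/12)^{1/4}$. After rescaling, the coefficients $\xi_k$ for the weight $|x|\phi(x^2)$ satisfy $\xi_k\sim(k/6)^{1/4}$. The even orthonormal polynomials for this weight are $p_j(x^2)$. Applying their recurrence twice gives
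\begin{equation}\label{eq:freud}
\beta_j=\xi_{2j-1}\xi_{2j}\sim\sqrt{j/3},\qquad\gamma_j=\xi_{2j}^2+\xi_{2j+1}^2\sim2\sqrt{j/3}.
\end{equation}

For $j\ge1$, the zeros of $p_j$ are positive. They are the eigenvalues of the $j\times j$ Jacobi matrix, so they are at most $C\sqrt j$. The leading coefficient is $\sqrt2/(\beta_1\cdots\beta_j)\le(C/\sqrt j)^j$. Hence
\[
|p_j(y)|\le C^j(1+|y|/\sqrt j)^j\le C^je^{\sqrt j|y|}\le C^je^{4j+y^2/16},
\]
which is the second claim.

For the first, let $\mathcal LP=(yP)'-y^2P$, so that $(\mathcal LP)\phi=(yP\phi)'$. Then $\int_\RR(\mathcal Lp_j)\phi=0$, and
\[
\int_0^\infty(\mathcal Lp_j)p_k\phi=-\int_0^\infty p_j\,yp_k'\,\phi.
\]
The right side is zero for $k<j$ and equals $-j$ for $k=j$. For $k>j$, the left side equals $-\int_0^\infty y^2p_jp_k\phi$. It follows that
\[
-\mathcal Lp_j=jp_j+\beta_{j+1}(\gamma_j+\gamma_{j+1})p_{j+1}+\beta_{j+1}\beta_{j+2}p_{j+2}.
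\]
Integrating against $\phi$ over $\RR$ yields
\[
\beta_{j+1}\beta_{j+2}c_{j+2}+\beta_{j+1}(\gamma_j+\gamma_{j+1})c_{j+1}+jc_j=0.
\]
By \eqref{eq:freud}, the limiting characteristic polynomial is $x^2+4x+3$, with roots $-1$ and $-3$. Poincar\'e's theorem (Elaydi, 2005, Section 8.2) applies to linear recurrences with convergent coefficients and limiting roots of distinct moduli. It states that a solution is eventually zero, or its consecutive ratios converge to one of the roots. It thus suffices to show that $|c_j|$ grows exponentially.

For $j\ge1$, orthogonality and the positivity of the zeros give $|c_j|=\int_0^\infty|p_j(-t)|\phi(t)\,dt$. The bound on the zeros gives
\[
|p_j(-t)|\ge|p_j(0)|\{1+t/(C\sqrt j)\}^j.
\]
Also $p_j(0)^2\phi(0)=-\int_0^\infty(p_j^2\phi)'=\gamma_j$, which is bounded away from zero. Restricting the integral to $[\eta\sqrt j,\eta\sqrt j+1]$ shows that
\[
\liminf_jj^{-1}\log|c_j|\ge\log(1+\eta/C)-\eta^2/2.
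\]
This is positive for small $\eta>0$. Hence $c_{j+1}/c_j\to-3$. \epf

\pf{Lemma \ref{lem:sigma}}
Write $y_+=\max(y,0)$. If $Y\sim N(x,v)$ and $P$ is a polynomial with $P(0)=0$, integration by parts gives
\[
\EE[\{YP(Y)-vP'(Y)\}\one\{Y\ge0\}]=x\,\EE[P(Y)\one\{Y\ge0\}].
\]
Each application of $y-v\,d/dy$ lowers the order of vanishing at zero by at most one. Iterating $K$ times gives $\EE[P_v(Y)\one\{Y\ge0\}]=x^Kh(x)$, where $h(x)=\EE Y_+^K$ is increasing in $x$.

For $v\le\sigma^2$, write $Y_\ell^*=X+\sqrt vZ$ with $X\sim N(a_\ell,\sigma^2-v)$ independent of a standard normal $Z$. Since $K$ is even and increasing functions of $X$ are nonnegatively correlated,
\begin{equation}\label{eq:assoc}
\EE[P_v(Y_\ell^*)\one\{Y_\ell^*\ge0\}]=\EE[X^Kh(X)]\ge\EE X_+^K\;\EE(Y_\ell^*)_+^K.
\end{equation}
Let $M_K=\sum_{\ell\in\cE^*}\EE(Y_\ell^*)_+^K$. Then $M_K\ge\sum_\ell\PP(Y_\ell^*\ge1)\ge cm$.

The right side of \eqref{eq:sigma} has mean $(\log K)^KM_K$. At $v=\sigma^2$, the left side has mean at most $\bar a^KM_K$. If instead $\sigma^2-v\ge36(\log K)^2/K$, then for large $K$,
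\[
\EE X_+^K\ge(6\log K-\bar a)^K\,\Phi(-\sqrt K)\ge(2\log K)^K,
\]
using $\Phi(-\sqrt K)\ge e^{-K}$. By \eqref{eq:assoc}, the left side then has mean at least $(2\log K)^KM_K$. So in expectation \eqref{eq:sigma} holds at $\sigma^2$ and fails at all these smaller $v$, with a margin of at least $cm$ in each case.

For $0\le j\le2K$, the $L^{16}$ norm of $(Y_\ell^*)^j$ is at most $(CK)^K=n^{o(1)}$. By the Marcinkiewicz--Zygmund and Markov inequalities, all the sums $\sum_{\ell\in\cE}Y_\ell^j$ lie within $m^{3/4}$ of their means, except with probability $n^{o(1)}m^{-4}=o(1/n)$. The absolute coefficients of $P_v$ sum to at most $(1+2K\bar\sigma^2)^K=n^{o(1)}$, and $(\log K)^K=n^{o(1)}$. On this event both sides of \eqref{eq:sigma} are within $n^{o(1)}m^{3/4}=o(m)$ of their means, uniformly in $v$. Hence $|\hat v-\sigma^2|\le36(\log K)^2/K+1/L$. The case $j=0$ gives $|\cE|\ge cm$. Only the bound $|a_\ell|\le\bar a$ on the means was used. \epf

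\pf{Theorem \ref{thm:sharp}(i)}
Let $N_*=L/\log(L/d)$, so that the claimed bound is $\sqrt n\,3^{(1+o(1))N_*}$. Fix $\varepsilon>0$ and set $N=\lceil(1+\varepsilon)N_*\rceil$. Since $1\le d=o(L)$,
\begin{equation}\label{eq:orders}
d=o(N),\qquad\log L=o(N),\qquad N=o(L),\qquad\binom{N+d}{d}=e^{o(N)}.
\end{equation}
First fix a nonrandom $v$ within the distance of $\sigma^2$ given in Lemma \ref{lem:sigma}. Then $Y_\ell^*/\sqrt v\sim N(b_\ell,1+\delta)$, where $|b_\ell|\le C$ and $|\delta|\le\delta_n=C(\log L)^4/L$.

\emph{Step 1: representation.} The $i$th summand of $T(S)$ depends only on $S\cap B_r(i,\cG^*)$. M\"obius inversion gives
\[
T[t]=\sum_i\ \sum_{\emptyset\ne S\subseteq B_r(i,\cG^*)}\tau_i(S)\prod_{\ell\in S}t_\ell,\qquad\sum_S|\tau_i(S)|\le4^d.
\]
Thus $T(\cG^*)=\sum_{i,S}\tau_i(S)$ and $\hat T_{N,v}=\sum_{i,S}\tau_i(S)\,\omega(Y_S^*/\sqrt v)$. Here, for $y\in\RR^k$ with $k=|S|\le d$,
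\[
\omega(y)=\one\{y\ge0\}\sum_{j_1+\dots+j_k\le N}\ \prod_{\ell=1}^kc_{j_\ell}p_{j_\ell}(y_\ell).
\]
Let $\phi_k$ be the standard normal density on $\RR^k$, and let $\|\cdot\|$ be the norm of $L^2(\phi_k)$. Expanding in products of the $p_j$ shows that
\begin{equation}\label{eq:reproduce}
\int\omega Q\phi_k=\int Q\phi_k\quad\text{for every polynomial $Q$ of total degree at most $N$.}
\end{equation}
For each $\eta>0$, Lemma \ref{lem:three} gives $|c_j|\le C_\eta(3+\eta)^j$. Orthonormality and \eqref{eq:orders} then give $\|\omega\|\le3^{(1+o(1))N}$.

\emph{Step 2: bias.} Let $\Lambda\phi_k$ be the density of $Y_S^*/\sqrt v$. Let $Q$ be the projection of $\Lambda$ onto polynomials of total degree at most $N$. Since $\int Q\phi_k=1$, \eqref{eq:reproduce} implies $|\EE\omega-1|\le\|\omega\|\,\|\Lambda-Q\|$.

Let $H_j$ be the Hermite polynomials, defined by $e^{xy-x^2/2}=\sum_jx^jH_j(y)/j!$. For $Y\sim N(b,1+\delta)$, put $h_j=\EE H_j(Y)/\sqrt{j!}$. The identity $\EE e^{xY-x^2/2}=e^{bx+\delta x^2/2}$ shows that $t^{j/2}h_j$ are the corresponding coefficients for $N(\sqrt t\,b,1+t\delta)$. For $t\ge1$ with $t|\delta|\le1/2$, Parseval's identity for the likelihood ratio of that distribution gives
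\[
\sum_jt^jh_j^2=(1-t^2\delta^2)^{-1/2}\exp\{tb^2/(1-t\delta)\}\le2e^{2tb^2}.
\]
Hence $\|\Lambda-Q\|^2\le t^{-N}(2e^{Ct})^d$. Take $t=\min\{N/d,1/(2\delta_n)\}$. Then $td\le N$ and $\log t\ge(1-o(1))\log(L/d)$, so
\[
\|\Lambda-Q\|^2\le n^{-1-\varepsilon+o(1)}.
\]
Since $4^d\|\omega\|\le n^{o(1)}$, the bias of $\hat T_{N,v}$ is at most $n^{1/2-\varepsilon/2+o(1)}$.

\emph{Step 3: variance.} For a constant $M$, on the set $|y|^2\le MN$,
\[
\log\Lambda(y)\le d+\delta_n|y|^2+C\sqrt d\,|y|=o(N).
\]
This set contributes at most $e^{o(N)}\|\omega\|^2$ to $\EE\omega^2$. By Lemma \ref{lem:three}, $\omega(y)^2\le C^Ne^{|y|^2/8}$. Also $\int e^{|y|^2/4}\Lambda\phi_k\le C^d$. So the complement contributes at most $C^{N+d}e^{-MN/8}$, which is below one for large $M$. Therefore $\EE\omega^2\le9^{(1+o(1))N}$.

If $\ell\in B_r(i,\cG^*)$, then $i\in I_r(j,\cG^*)$ for some member $j$ of $\ell$, and this set has at most $sd$ workers. So each link belongs to at most $s^2d$ neighbourhoods, and each neighbourhood overlaps at most $s^2d^2$ neighbourhoods. The variance of $\hat T_{N,v}$ is thus at most $ns^2d^2\,16^d\,9^{(1+o(1))N}$. With Step 2 and \eqref{eq:orders},
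\begin{equation}\label{eq:fixedv}
\|\hat T_{N,v}-T(\cG^*)\|_2^2\le n\,9^{(1+o(1))N}.
\end{equation}

\emph{Step 4: estimated variance.} Note that $|T(\cG^*)|\le\min(n,sm)$. If $m<\sqrt n$, the clipped estimator has error at most $(L+s)\sqrt n$. If $m\ge\sqrt n$, consider the event in Lemma \ref{lem:sigma}. On it, for large $n$, the clipping interval contains $T(\cG^*)$, and $\hat v$ is one of $O(L)$ grid values for which \eqref{eq:fixedv} holds. The squared error is then at most the sum of the squared errors at these values. Off the event, the error is at most $2n$, which contributes $o(n)$ to the mean squared error.

In both cases the root mean squared error is at most $\sqrt n\,3^{(1+\varepsilon+o(1))N_*}$. Since $\varepsilon$ was arbitrary, (i) follows. \epf

\medskip
The lower bounds use two further lemmas. Fix admissible values of $\sigma$ and the scaling factors, and rescale so that $\sigma=1$. For a signed measure $\nu$, write $\nu(g)=\int g\,d\nu$, and let $\|\nu\|_1$ be its total absolute mass.

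\begin{lemma}\label{lem:signed}
Fix a compact interval $\mathcal J$ of positive length. For all large $N$, there is a finitely supported signed measure $D$ on $\mathcal J$ such that
\[
D(1)=c_N,\qquad\|D\|_1\le C^NN^{N/2},\qquad\int_0^\infty g^2\phi\le4,
\]
where $g(y)=\int e^{xy-x^2/2}D(dx)$.
\end{lemma}

\noindent\textbf{Proof:}
Define a linear functional on polynomials by $\mathcal F(x^j)=\int_\RR p_NH_j\phi$. It vanishes for $j>N$. By the pointwise bound in Lemma \ref{lem:three} and the Cauchy--Schwarz inequality, $|\mathcal F(x^j)|\le C^N\sqrt{N!}$.

Take $2N+1$ equally spaced nodes $x_i$ spanning $\mathcal J$, with Lagrange polynomials $\tilde L_i$. Put mass $\mathcal F(\tilde L_i)$ at $x_i$. The resulting measure $D$ agrees with $\mathcal F$ up to degree $2N$, so $D(1)=c_N$. The calculation in \eqref{eq:lagrange} shows that the absolute coefficients of all the $\tilde L_i$ sum to at most $C^N$. Hence $\|D\|_1\le C^N\sqrt{N!}$.

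Finally, $g-p_N=\sum_{j>2N}D(x^j)H_j/j!$. Its squared norm in $L^2(\phi)$ is at most
\[
\|D\|_1^2\sum_{j>2N}C^j/j!\le C^NN!/(2N)!\longrightarrow0.
\]
Since $\int_0^\infty p_N^2\phi=1$, the last claim follows. \epf

\medskip
A \emph{block} is a latent network on $b$ workers, together with their types, that satisfies the constraints of the problem. Split the population into $M=\lfloor n/b\rfloor$ blocks, leaving any remaining workers inactive. An anonymous local statistic is additive across blocks, and is at most $b$ in absolute value on each. Below, every block is a subnetwork of one fixed template. I reveal which link of the template each observed link is, which can only reduce the minimax error.

\begin{lemma}\label{lem:priors}
Let $\nu$ be a nonzero, finitely supported signed measure on blocks, and let $\mu_0$ be a probability measure on blocks. Let $q_\nu$ and $q_0$ be the induced densities of a block's data. Suppose that $\int q_\nu^2/q_0\le\eta^2$, where the integral is over nonempty observations. Then the minimax error $\cR$ of an anonymous local statistic $T$ satisfies
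\[
3\cR\ge\tfrac14|\nu(T)|\min\{M/\|\nu\|_1,\ \sqrt M/\eta\}-b\sqrt M.
\]
\end{lemma}

\noindent\textbf{Proof:}
By scaling, take $\|\nu\|_1=1$. Let $\delta_\emptyset$ be the point mass on a block without links, and put $\bar\nu=\nu-\nu(1)\delta_\emptyset$. Then $\bar\nu(1)=0$, $\|\bar\nu\|_1\le2$ and $\bar\nu(T)=\nu(T)$. Its induced density on nonempty observations is $q_\nu$. Its induced mass on the empty observation is $-\int q_\nu$, which is at most $\eta$ in absolute value.

Let $\mu$ be $|\bar\nu|/4+\mu_0/4$, plus the remaining probability on $\delta_\emptyset$. That remainder is at least $1/4$. Let $\mu'=\mu+h\bar\nu$, where $h=\frac14\min\{1,1/(\eta\sqrt M)\}$. Both are probability measures. The chi-squared divergence of the data under $\mu'$ from the data under $\mu$ is at most $8h^2\eta^2\le1/(2M)$. For $M$ independent blocks it is at most $e^{1/2}-1<1$.

Suppose $\tilde T$ has worst-case error $R$. Under $\mu^{\otimes M}$, its standard deviation is at most $R+b\sqrt M$. By the Cauchy--Schwarz inequality, its means under the two priors differ by at most that amount. They also differ by at least $Mh|\nu(T)|-2R$. Rearranging gives the claim. \epf

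\pf{Theorem \ref{thm:sharp}(ii)}
Use as template a star with one centre, $d$ leaves, and one two-worker link per leaf. Fix a positive type for the centre. As a leaf's type ranges over a positive subinterval of $[\underline\alpha,\bar\alpha]$, its link mean ranges over an interval $\mathcal J\subset(0,\infty)$. Take $D$ and $g$ from Lemma \ref{lem:signed}.

For one leaf, define a signed measure $\nu_1$ as follows. The link is present with mean distributed as $D$, and absent with weight $-c_N$. The total mass is zero. The induced data have density $g\phi$ on $[0,\infty)$, and mass $-\int_0^\infty g\phi$ on the link being unobserved.

As reference, let the link be absent with probability $1/2$, and otherwise present with a fixed mean in $\mathcal J$. Because this mean is positive, the reference density is at least $c\phi$ on $[0,\infty)$. So the integral of $q_{\nu_1}^2/q_0$ over all observations is at most $C_1^2$, for a constant $C_1\ge1$ that does not depend on $N$.

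Take $\nu=\nu_1^{\otimes d}$ and the product reference measure. Then one may use $\eta=C_1^d$, and $\|\nu\|_1\le(2\|D\|_1)^d$. The number of active workers in the block is
\[
\#\{\text{links present}\}+1-\one\{\text{no link present}\}.
\]
For $d\ge2$, the first two terms integrate to zero under $\nu$, so $|\nu(T_{\rm nodes})|=|c_N|^d$. For $d=1$ the value is $2|c_N|$. With $M=\lfloor n/(d+1)\rfloor$, Lemma \ref{lem:priors} gives
\begin{equation}\label{eq:star}
3\cR_n(T_{\rm nodes},d)\ge\sqrt M\Big\{\tfrac14(|c_N|/C_1)^d-(d+1)\Big\}
\quad\text{whenever }(2\|D\|_1)^d\le\sqrt M.
\end{equation}

Fix $\varepsilon\in(0,1)$ and take $N=\lfloor(1-\varepsilon)N_*/d\rfloor$. Then $N\to\infty$, and eventually $N\le L/d$. Hence
\[
d\log(2\|D\|_1)\le\tfrac12dN\log N+O(dN)\le\tfrac12(1-\varepsilon)L+o(L),
\]
so the condition in \eqref{eq:star} holds for large $n$. Lemma \ref{lem:three} and $d=o(N_*)$ give
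\[
\cR_n(T_{\rm nodes},d)\ge\sqrt n\,3^{(1-\varepsilon-o(1))N_*}.
\]
Let $\varepsilon\downarrow0$. \epf

\pf{Theorem \ref{thm:sharp}(iii)}
For finite $r$, a bound on degrees bounds neighbourhood sizes. The upper bound for either class thus follows from (i).

Both classes are closed under disjoint unions and under deletion of links. Choose a network $H$ in the class with $T(H)\ne0$ and with the fewest links, say $k$. Then $T$ vanishes on every proper subnetwork of $H$. Give all workers of $H$ a common type $t$ from a positive subinterval of $[\underline\alpha,\bar\alpha]$. The vector of link means is $te$, where $e_\ell=s_\ell\lambda_{s_\ell}>0$. Apply Lemma \ref{lem:signed} to the range of $x=t|e|$.

Define $\nu$ by distributing $x$ as $D$ and then taking a product over links. In this product, link $\ell$ is present with weight $1$ and absent with weight $-\Phi(-te_\ell)$. By the minimality of $H$,
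\[
\nu(T)=T(H)c_N,\qquad\|\nu\|_1\le2^k\|D\|_1.
\]
For each link, the negative weight on absence cancels the probability that it is present but truncated. So the induced signed law is supported on observations that contain all $k$ links. There its density is
\[
\int\prod_\ell\phi(y_\ell-xe_\ell/|e|)\,D(dx)=g(e'y/|e|)\,\phi_k(y),\qquad y\ge0.
\]

Let $\mu_0$ be the point mass on $H$ with a fixed positive type. Then $q_0\ge c\phi_k$ on $\{y\ge0\}$. This orthant lies in the half-space $\{e'y\ge0\}$, so
\[
\int q_\nu^2/q_0\le C\int_0^\infty g^2\phi\le4C.
\]
Take $N=\lfloor(1-\varepsilon)L/\log L\rfloor$. Then $\|\nu\|_1\le\sqrt M$ for large $n$. Lemmas \ref{lem:priors} and \ref{lem:three} give the lower bound $\sqrt n\,3^{(1-\varepsilon-o(1))L/\log L}$. Let $\varepsilon\downarrow0$. \epf

\pf{Theorem \ref{thm:limits}}
Assumption \ref{as:normal} implies Assumption \ref{as:general} with $\sigma_0=\underline\sigma$ and a suitable $\kappa$. The upper bounds follow from Theorem \ref{thm:general} and Corollary \ref{cor:all}.

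For the lower bound in (i), fix $N$ so large that Lemma \ref{lem:signed} applies and $|c_N|\ge2C_1$. Use stars with $d'=\lfloor\varepsilon'L\rfloor$ leaves, where $\varepsilon'\in(0,\varepsilon]$ is so small that $(2\|D\|_1)^{d'}\le n^{1/4}$. Then \eqref{eq:star} gives a lower bound of order $2^{d'}\sqrt{n/L}$, which exceeds $n^{1/2+c}$.

For (ii), give all workers the same type. Each two-worker link is then missing with the same probability $q>0$. Take blocks of $2k$ workers, indexed by $(j,e)$ with $1\le j\le k$ and $e\in\{0,1\}$. For $j<k$, link $(j,e)$ joins worker $(j,e)$ to worker $(j+1,e)$. Link $(k,e)$ joins worker $(k,e)$ to $(1,e)$ in the first design, and to $(1,1-e)$ in the second. The first design has two components per block and the second has one. Assign worker identities uniformly at random within blocks, and do not reveal the indices.

Condition on $j$ being the first index at which both links $(j,0)$ and $(j,1)$ are missing. In either design, the other links form two paths of equal length. Their pairs of outcomes are independent across positions and exchangeable within each position, with the same laws in both designs. The conditional laws of the data therefore coincide. No such $j$ exists with probability $(1-q^2)^k$.

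Use one design in all blocks, with $k=\lceil C\log n\rceil$ and $C$ large. The total variation distance between the two laws of the data is at most $n(1-q^2)^k\to0$. Both networks have at most $n$ links, and their numbers of components differ by $\lfloor n/(2k)\rfloor$. Any estimator thus has error at least $cn/\log n$ under one of them. \epf

\pf{Proposition \ref{prop:lambda}}
By Lemma \ref{lem:weights} and the lower-tail bound,
\[
\EE\,g_N(Y_\ell^*)=\EE(Y_\ell^*)_+-\int_{-R_N}^0\PP(Y_\ell^*<y)\,dy+O(e^{-cN})=a_\ell+O(e^{-cN}).
\]
Both $u_N$ and $g_N$ vanish on negative outcomes. So the sums defining $\hat\lambda_2$ may be taken over all latent triplets. There are $O(n)$ of these, and each shares a link with $O(1)$ others. Each summand is built from three independent outcomes and has second moment at most $C^N$.

Let $A$ be the sum of $\alpha_i+\alpha_j$ over latent triplets. The numerator and denominator equal $\lambda_2A$ and $A$, respectively, up to $O(ne^{-cN})+O_p(C^N\sqrt n)$. For small $c_0$ this error is $O_p(n^{1-c})$. Dividing by $A$, which is of order $n$, completes the proof. \epf

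\end{document}
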